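# A short convergence proof for the inexact Uzawa method with variable relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Hu and Zou on their inexact Uzawa method with variable relaxation parameters. The algorithm, the error norm and the contraction factor are those of the original theorem. So are the hypotheses: both preconditioners are symmetric positive definite, and the preconditioner $\hat A$ of the leading block $A$ satisfies $\hat A\le A$ and is not a multiple of $A$. The proof uses the parallelogram law and the triangle inequality to compare one step of the method with a linear map on two real numbers. The contraction factor is the norm of this map, a fixed symmetric $2\times2$ matrix.

**Key words.** saddle-point problem, inexact Uzawa method, steepest descent, convergence rate

**AMS subject classifications.** 65F10, 65N22

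## 1. Introduction

We consider the saddle-point system

$$
\begin{pmatrix}A&B\\ B^t&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$

The $n\times n$ matrix $A$ is symmetric positive definite (SPD) and the $n\times m$ matrix $B$ has rank $m$, so the Schur complement $C=B^tA^{-1}B$ is SPD as well.

Inexact Uzawa methods update $x$ and $y$ in turn, using SPD preconditioners $\hat A$ and $\hat C$ in place of $A$ and $C$; see [2], [4]. With fixed step lengths, their convergence depends on how both preconditioners are scaled. Hu and Zou [5] proposed to compute the step lengths from the current residuals. They proved that, when $A-\hat A$ is positive semidefinite, the resulting method contracts at an explicit rate for every $\hat C$. Variants with nonlinear inner solvers are studied in [6], [7].

The proof in [5] rests on five lemmas. It represents the nonlinear update of $y$ by a step-dependent matrix, whose existence follows from a lemma of Bank, Welfert and Yserentant [1]. A singular value decomposition and a further diagonalization then lead to a family of nonsymmetric $2\times2$ matrices. Their largest singular value is computed and maximized over two parameters, and two degenerate cases are treated separately.

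The closest later analysis we know is that of Ito, Xiang and Zou [8], who also allow a nonzero $(2,2)$ block. They keep the auxiliary matrix and the singular value decomposition, but make the propagation matrix symmetric. For stationary methods, symmetrization is the basis of Zulehner's analysis [10]; see also [3], [9]. The symmetric argument of [8, Theorem 3.1 and Corollary 3.1] requires a damping parameter of order at most $1/\mathrm{cond}(\hat A^{-1}A)$. The damping parameter of [5] can equal $1/2$ however large this condition number is, and for that choice [8, section 2.1] appeals to the original analysis.

In this paper we prove the full theorem of [5] by estimating the vectors of one step directly. The main point is Lemma 3.3, which bounds the step by a scalar one with a fixed coefficient. The proof needs no auxiliary matrix, singular value decomposition or maximization, and has no degenerate cases to treat. From [5] we take the idea of measuring the first residual together with the error in $y$. The symmetric form of the final $2\times2$ matrix is, up to signs and ordering, the scalar case of the one in [8].

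Section 2 recalls the algorithm and states the results. Section 3 contains the proofs.

## 2. Algorithm and main results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_G=(Gz,z)^{1/2}$ for symmetric positive semidefinite $G$. For symmetric matrices, $G_1\le G_2$ means that $G_2-G_1$ is positive semidefinite. Inversion reverses this order on SPD matrices. Put $H=B^t\hat A^{-1}B$.

**Algorithm 2.1** (Hu and Zou [5]). Choose $x_0\in R^n$ and $y_0\in R^m$. For $i=0,1,\ldots$ perform two steps.

*Step 1.* With $f_i=f-Ax_i-By_i$ and $r_i=\hat A^{-1}f_i$, set

$$
\omega_i=\frac{(f_i,r_i)}{(Ar_i,r_i)},\qquad x_{i+1}=x_i+\omega_ir_i .
$$

*Step 2.* With $g_i=B^tx_{i+1}-g$ and $d_i=\hat C^{-1}g_i$, set

$$
\tau_i=\frac{(g_i,d_i)}{(Hd_i,d_i)},\qquad \theta_i=\frac{1-\sqrt{1-\omega_i}}2,\qquad y_{i+1}=y_i+\theta_i\tau_id_i .
$$

By convention, $\omega_i=1$ if $f_i=0$, and $\tau_i=1$ if $g_i=0$.

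The scaling hypothesis of [5] is $\hat A\le A$. We fix any $\lambda_0$ with $A\le\lambda_0\hat A$, so that

$$
\hat A\le A\le\lambda_0\hat A. \tag{2.1}
$$

Let $\kappa_1=\mathrm{cond}(\hat A^{-1}A)$ and $\kappa_2=\mathrm{cond}(\hat C^{-1}H)$, where cond is the ratio of the largest eigenvalue to the smallest. Define

$$
\alpha=\frac{\kappa_1-1}{\kappa_1+1},\qquad \beta=\frac{\kappa_2-1}{\kappa_2+1},\qquad
\gamma=\frac{1-\beta}{\lambda_0}\cdot\frac{1-\sqrt{1-\lambda_0^{-1}}}{2},
$$

$$
c=1-\gamma-\alpha(1+\gamma),\qquad \rho_0=\frac{|c|+\sqrt{c^2+4\alpha}}2 .
$$

As in [5], we assume throughout that $\alpha>0$, which means that $\hat A$ is not a multiple of $A$. The errors are $e_i^x=x-x_i$ and $e_i^y=y-y_i$. The pair $E_i=\{\sqrt\alpha A^{-1/2}f_i,\ e_i^y\}$ is measured by

$$
|||E_i|||^2=\alpha\|A^{-1/2}f_i\|^2+\|e_i^y\|_C^2 .
$$

**Theorem 2.1.** *Suppose that (2.1) holds and $\alpha>0$. Then the iterates of Algorithm 2.1 satisfy*

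$$
|||E_{i+1}|||\le\rho\,|||E_i|||,\qquad i=0,1,\ldots, \tag{2.2}
$$

*with $\rho=\rho_0$. Furthermore,*

$$
0<\gamma\le\frac{1-\alpha}{2(1+\alpha)},\qquad \rho_0<1-\frac12\gamma(1+\alpha)<1. \tag{2.3}
$$

**Theorem 2.2.** *Under the same hypotheses, the iterates converge to the solution of (1.1). For every $\rho>0$ satisfying (2.2), in particular for $\rho=\rho_0$,*

$$
\|e_i^x\|_A\le\sqrt{1+\alpha}\,\rho^{i-1}|||E_0|||,\qquad \|e_i^y\|_C\le\rho^i|||E_0|||,\qquad i=1,2,\ldots.
$$

*Remark 2.1.* These statements contain Theorems 2.1 and 2.2 of [5]. The first of those also gives a bound on $\rho_0$ for $\frac{1-\alpha}{1+\alpha}<\gamma<1-\alpha$, but by (2.3) this case never occurs. The second has the larger constant $\sqrt{1+4\alpha}+\rho$ in place of $\sqrt{1+\alpha}$.

## 3. Analysis of the convergence rate

Both $\omega_i$ and $\tau_i$ are steepest descent step lengths. We begin with the classical estimate for such a step and include its proof for completeness.

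**Lemma 3.1.** *Let $G$ and $\hat G$ be SPD and $\kappa=\mathrm{cond}(\hat G^{-1}G)$. Given a vector $\xi$, let $p=\hat G^{-1}\xi$ and $\sigma=(\xi,p)/(Gp,p)$, with $\sigma=1$ if $\xi=0$. Then*

$$
\|G^{-1}\xi-\sigma p\|_G^2=\|\xi\|_{G^{-1}}^2-\sigma\|\xi\|_{\hat G^{-1}}^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|\xi\|_{G^{-1}}^2 .
$$

*Proof.* Expanding the square gives the equality and shows that $\sigma$ minimizes the left side over all real step lengths. Compare it with $\sigma'=2/(\lambda_1+\lambda_2)$, where $\lambda_1,\lambda_2$ are the extreme eigenvalues of $\hat G^{-1}G$. We have $G^{-1}\xi-\sigma'p=(I-\sigma'\hat G^{-1}G)G^{-1}\xi$. The matrix in parentheses is self-adjoint in the $G$-inner product and has spectral radius $(\kappa-1)/(\kappa+1)$. □

Thus $\tau_id_i$ approximates $H^{-1}g_i$. The next lemma shows that it also approximates $C^{-1}g_i$. It takes the place of the matrix construction in [5, Lemma 3.2].

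**Lemma 3.2.** *Suppose that (2.1) holds, and let $\eta=1-(1-\beta)/\lambda_0$. Then*

$$
\|C^{-1}g_i-\tau_id_i\|_C\le\eta\,\|C^{-1}g_i\|_C .
$$

*Proof.* By (2.1), $C\le H\le\lambda_0C$. Hence

$$
D:=C^{-1}-H^{-1}\ge0,\qquad K:=D+\beta H^{-1}=C^{-1}-(1-\beta)H^{-1}\le\eta\,C^{-1}.
$$

Let $e=C^{-1}g_i-\tau_id_i$ and $\phi=Ce$. Lemma 3.1 gives $\|H^{-1}g_i-\tau_id_i\|_H\le\beta\|g_i\|_{H^{-1}}$. By the Cauchy–Schwarz inequality, applied first to each term and then in $R^2$,

$$
\begin{aligned}
\|e\|_C^2&=(Dg_i,\phi)+(H^{-1}g_i-\tau_id_i,\phi)\\
&\le\|g_i\|_D\|\phi\|_D+\beta\|g_i\|_{H^{-1}}\|\phi\|_{H^{-1}}\\
&\le\|g_i\|_K\|\phi\|_K\le\eta\,\|C^{-1}g_i\|_C\,\|e\|_C .\qquad\square
\end{aligned}
$$

We now come to the comparison with a scalar step. It uses the weighted parallelogram law

$$
(1+k)\big(|p|^2+k|q|^2\big)=|p+kq|^2+k|p-q|^2,\qquad k>0, \tag{3.1}
$$

which holds in every real inner product space with norm $|\cdot|$, and in particular for real numbers.

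**Lemma 3.3.** *Let $0<a\le\alpha$ and $\theta\le(1-a)/(1+\alpha)$. If vectors $v,w,s$ in a real inner product space satisfy*

$$
|s-\theta(v-w)|\le(\theta-\gamma)|v-w|, \tag{3.2}
$$

*then*

$$
|v-s|^2+\alpha|w-s|^2\le\rho_0^2\Big(|v|^2+\frac{\alpha}{a^2}|w|^2\Big).
$$

*Proof.* Put $b=a^2/\alpha$, so that $0<b\le a\le\alpha<1$. Define real numbers $V,W,S$ by

$$
V-W=|v-w|,\qquad W+bV=|w+bv|,\qquad S=\gamma(V-W).
$$

By (3.1) with $k=b$, applied to the pairs $(w,v)$ and $(W,V)$,

$$
V^2+W^2/b=|v|^2+|w|^2/b. \tag{3.3}
$$

Next, let

$$
\mu=\frac1{1+\alpha}-\frac b{1+b}=\frac{1-a^2}{(1+\alpha)(1+b)}\ge\frac{1-a}{1+\alpha}\ge\theta .
$$

Since $\mu\ge\theta$, (3.2) implies $|s-\mu(v-w)|\le(\mu-\gamma)|v-w|$. The definition of $\mu$ and the triangle inequality now give

$$
\begin{aligned}
\Big|\frac{v+\alpha w}{1+\alpha}-s\Big|&=\Big|\frac{w+bv}{1+b}+\mu(v-w)-s\Big|\\
&\le\frac{W+bV}{1+b}+(\mu-\gamma)(V-W)=\frac{V+\alpha W}{1+\alpha}-S .
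\end{aligned}
$$

Apply (3.1) with $k=\alpha$ to the pairs $(v-s,w-s)$ and $(V-S,W-S)$. The terms $|p-q|$ are equal, and the terms $|p+\alpha q|$ have just been compared. Therefore

$$
|v-s|^2+\alpha|w-s|^2\le(V-S)^2+\alpha(W-S)^2. \tag{3.4}
$$

Finally,

$$
\begin{pmatrix}V-S\\ \sqrt\alpha\,(S-W)\end{pmatrix}=T\begin{pmatrix}V\\ W/\sqrt\alpha\end{pmatrix},\qquad
T=\begin{pmatrix}1-\gamma&\gamma\sqrt\alpha\\ \gamma\sqrt\alpha&-\alpha(1+\gamma)\end{pmatrix}.
$$

The matrix $T$ is symmetric with trace $c$ and determinant $-\alpha$, so its norm is $\rho_0$. The right side of (3.4) is thus at most $\rho_0^2(V^2+W^2/\alpha)\le\rho_0^2(V^2+W^2/b)$, and (3.3) finishes the proof. □

It remains to identify $v$, $w$ and $s$ in one step of the algorithm.

*Proof of Theorem 2.1.* We work in $R^n$ with the $A$-inner product. The map $J=A^{-1}B$ satisfies $\|J\phi\|_A=\|\phi\|_C$, and the orthogonal complement of its range is the kernel of $B^t$. Fix $i$ and set

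$$
u=A^{-1}f_i,\qquad v=Je_i^y,\qquad w=u-\omega_ir_i,\qquad s=\theta_i\tau_iJd_i .
$$

From $f_i=Ae_i^x+Be_i^y$ we get $e_i^x=u-v$, and then

$$
e_{i+1}^x=w-v,\qquad Je_{i+1}^y=v-s,\qquad A^{-1}f_{i+1}=w-s. \tag{3.5}
$$

Consider Step 1. By (2.1), $\lambda_0^{-1}\le\omega_i\le1$. With the definition of $\gamma$, this gives

$$
\theta_i\le\frac12,\qquad \gamma\le\frac{1-\beta}{\lambda_0}\,\theta_i . \tag{3.6}
$$

The inequality in Lemma 3.1 gives $\|w\|_A\le\alpha\|u\|_A$. The equality there, together with $\hat A^{-1}\ge A^{-1}$, gives $\|w\|_A\le\sqrt{1-\omega_i}\,\|u\|_A=(1-2\theta_i)\|u\|_A$. Since $\alpha<1$, it follows that

$$
\|w\|_A\le a\|u\|_A,\qquad\text{where}\quad a:=\min\{\alpha,\ 1-(1+\alpha)\theta_i\}>0. \tag{3.7}
$$

By construction, $a\le\alpha$ and $\theta_i\le(1-a)/(1+\alpha)$.

Consider Step 2. Split $w=w_0+w_1$ orthogonally, with $w_0$ in the range of $J$ and $B^tw_1=0$. Writing $v-w_0=J\phi$, we find $g_i=-B^te_{i+1}^x=B^t(v-w_0)=C\phi$. Thus $v-w_0=JC^{-1}g_i$, and Lemma 3.2 and (3.6) yield

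$$
\|s-\theta_i(v-w_0)\|_A=\theta_i\|\tau_id_i-C^{-1}g_i\|_C\le(\theta_i-\gamma)\|v-w_0\|_A .
$$

Hence Lemma 3.3 applies to $v,w_0,s$. Using (3.5), that lemma, the bound $a\le\sqrt\alpha\le\rho_0$, and (3.7), we obtain

$$
\begin{aligned}
|||E_{i+1}|||^2&=\|v-s\|_A^2+\alpha\|w_0-s\|_A^2+\alpha\|w_1\|_A^2\\
&\le\rho_0^2\Big(\|v\|_A^2+\frac\alpha{a^2}\big(\|w_0\|_A^2+\|w_1\|_A^2\big)\Big)\\
&\le\rho_0^2\big(\|v\|_A^2+\alpha\|u\|_A^2\big)=\rho_0^2\,|||E_i|||^2 .
\end{aligned}
$$

This is (2.2).

For (2.3), note that (2.1) implies $\lambda_0\ge\kappa_1=(1+\alpha)/(1-\alpha)$. Since $0<\gamma\le1/(2\lambda_0)$, the bound on $\gamma$ follows. Consequently $c=1-\alpha-\gamma(1+\alpha)$ lies in $(0,1-\alpha)$. Then $c^2+4\alpha<(1+\alpha)^2$, and so $\rho_0<(c+1+\alpha)/2=1-\frac12\gamma(1+\alpha)$. □

*Proof of Theorem 2.2.* By definition, $\|e_i^y\|_C\le|||E_i|||$. By (3.5), (3.7) and the Cauchy–Schwarz inequality,

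$$
\|e_{i+1}^x\|_A\le\|v\|_A+\alpha\|u\|_A\le\sqrt{1+\alpha}\,|||E_i||| .
$$

Both estimates now follow from $|||E_i|||\le\rho^i|||E_0|||$, and convergence follows by taking $\rho=\rho_0<1$. □

We close with two remarks on the damping parameter.

*Remark 3.1.* If $\theta_i\le1/\kappa_1$, then $a=\alpha$ in (3.7). This is the regime of small damping parameters treated by symmetrization in [8]. Algorithm 2.1 takes a larger $\theta_i$ only when Step 1 has been more accurate than its worst case, and then $a<\alpha$. Lemma 3.3 covers both situations at once by using the weight $b$ before the step and the weight $\alpha$ after it.

*Remark 3.2.* Hu and Zou also consider arbitrary choices $0<\theta_i\le(1-\sqrt{1-\omega_i})/2$. The proof of Lemma 3.3 does not depend on the value of $\gamma$. Under the hypotheses of Theorem 2.1, the argument above therefore applies to such a step with $\gamma$ replaced by $\gamma_i=\min\{\gamma,\ \theta_i(1-\beta)/\lambda_0\}$. It gives

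$$
|||E_{i+1}|||\le\Big(1-\frac12\gamma_i(1+\alpha)\Big)|||E_i||| ,
$$

so the method converges for every such choice with $\sum_i\theta_i=\infty$.
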